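# Second-Order Perturbation Theory as a Global Bound in the Tangent Space of Isospectral Hermitian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\in\mathbb C^{n\times n}$ be Hermitian and let $E=AB-BA$ be a Hermitian perturbation tangent to its isospectral manifold. In an eigenbasis of $A$, the second-order eigenvalue corrections are sums of terms $|E_{ij}|^2/(\lambda_i-\lambda_j)$. We ask whether the sum $q$ of the absolute values of all these terms controls the true perturbation when $E$ is not small compared with the spectral gaps. For eigenvalues it does, with the best possible constant: $\sum_i|\lambda_i(A+E)-\lambda_i(A)|\le q$. For eigenvectors it does up to a logarithm: the squared Frobenius distance between spectral projectors, integrated over the spectral threshold, is at most $(c+o(1))\,q\log n$, and $c\approx0.4613$ is optimal. We also show that the total distance between the ordered eigenvalues and the ordered diagonal of any Hermitian matrix is at most the sum of the same distances for its $2\times2$ principal submatrices. We extend this inequality to Hermitian block matrices and to singular values of square matrices, and show that the eigenvalue bound fails without Hermiticity.

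## 1. Introduction

Bounds on the effect of a perturbation $E$ on the spectrum of a Hermitian matrix $A$ come in two kinds. Write $\Delta_i=\lambda_i(A+E)-\lambda_i(A)$, with $E$ Hermitian and eigenvalues in nonincreasing order. Bounds of the first kind, such as those of Weyl and Lidskii [2, §III], are linear in $E$ and ignore the location of the eigenvalues:
$$\max_i|\Delta_i|\le\|E\|,\qquad \sum_i|\Delta_i|\le\|E\|_1 .$$
Here $\|\cdot\|$ is the spectral norm and $\|\cdot\|_1$ the trace norm.

Bounds of the second kind are quadratic and involve a gap. Suppose that $A$ has two diagonal blocks whose spectra are at distance $\eta$, and that $E$ is block off-diagonal. Li and Li [9], refining a result of Mathias [10], proved
$$|\Delta_i|\le f(\eta,\|E\|),\qquad f(\eta,r):=\tfrac12\Big(\sqrt{\eta^2+4r^2}-\eta\Big)\le\min\Big\{r,\frac{r^2}{\eta}\Big\}.$$
Zhang and Li [15] recently extended this bound to all unitarily invariant norms.

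Hrobat and Nakatsukasa [8] placed the quadratic behaviour in a wider setting: perturbations $E=AB-BA$ tangent to the isospectral manifold. For diagonal $A$ with simple eigenvalues, the leading term of $\Delta_i$ is then
$$B(i,:)E(:,i)=\sum_{j\ne i}\frac{|E_{ij}|^2}{\lambda_i-\lambda_j}.\tag{1.1}$$
Each entry of $E$ is divided by its own gap. The non-asymptotic bounds of [8] lose this feature. Their Theorem 3.9 needs $\|E\|$ to be a fraction of the gap at $\lambda_i$. Their Theorem 6.1, $|\Delta_i|\le\|B\|\|E\|$, holds for all skew-Hermitian $B$, but the authors note that it can be loose in the presence of a cluster.

In this work we ask whether the terms in (1.1) still control the perturbation when the expansion that produced them is no longer valid. Define
$$q:=\sum_{i,j}|B_{ij}||E_{ij}|=\sum_{\lambda_i\ne\lambda_j}\frac{|E_{ij}|^2}{|\lambda_i-\lambda_j|}.$$
A single $\Delta_i$ can greatly exceed the terms in its own row (Example 2.1). Nevertheless, for every Hermitian $A$ and every Hermitian tangent $E$, we prove
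$$\sum_i|\Delta_i|\le q.\tag{1.2}$$
There is no remainder and no assumption on the size of $E$, and the constant $1$ is optimal.

Eigenvectors behave differently. Let $P_\mu(X)$ be the spectral projector of $X$ for the eigenvalues larger than $\mu$. We show that, over all such pairs of order $n$,
$$\sup_{A,\,E\neq0}\ \frac1q\int_{\mathbb R}\|P_\mu(A+E)-P_\mu(A)\|_F^2\,d\mu=\Big(\frac{2\gamma}{\pi}+o(1)\Big)\log n,\qquad \gamma:=\max_{x>0}\frac{\sin^2x}{x}\approx0.7246.\tag{1.3}$$
In contrast with the Davis–Kahan theorems [4], no spectral separation is assumed.

Finally, we sharpen (1.2) to an inequality for an arbitrary Hermitian matrix $H$ with nonincreasing diagonal:
$$\sum_i|\lambda_i(H)-H_{ii}|\le 2\sum_{i<j}L_{ij},\qquad L_{ij}:=f(|H_{ii}-H_{jj}|,|H_{ij}|).\tag{1.4}$$
The term $2L_{ij}$ is exactly the left-hand side for the $2\times2$ principal submatrix in rows $i,j$.

The closest result we know is due to Shao and Nakatsukasa [13], who use the numbers $L_{ij}$ to select pivots in Jacobi's method. For real symmetric $H$ they prove $|\lambda_i(H)-H_{ii}|\le2n(n-1)\max_{j<k} L_{jk}$. Inequality (1.4) replaces the maximum by the actual sum. Even when all $L_{jk}$ are equal, it gains a factor $4$ for one eigenvalue and a factor $2n$ for the total error.

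Our main tool is the linearization of the QR flow [3]. Removing off-diagonal entries in order of decreasing gap is the idea behind the flow equations of Głazek and Wilson [6] and Wegner [14], and Mielke [11] used the generator that appears below. We use the flow to estimate the trace norm of what it leaves behind. The logarithm in (1.3) is an instance of Anderson's orthogonality catastrophe [1, 5].

The paper is structured as follows. Section 2 fixes notation and gives two examples. Section 3 proves (1.2), bounds for individual eigenvalues, and (1.3). Section 4 proves a block version of (1.4) and treats perturbations outside the tangent space. Section 5 concerns singular values, and Section 6 non-Hermitian matrices.

## 2. Description of the second-order term

In Sections 2 and 3, $A$ and $E$ are Hermitian and $E$ is tangent. After a unitary change of basis,
$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad\lambda_1\ge\dots\ge\lambda_n.$$
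Multiple eigenvalues are allowed. Tangency means that $E_{ij}=0$ whenever $\lambda_i=\lambda_j$. We take $B_{ij}=E_{ij}/(\lambda_i-\lambda_j)$, and $B_{ij}=0$ when $\lambda_i=\lambda_j$. The number $q$ does not depend on the choice of orthonormal eigenbasis. Note that $\sum_i\Delta_i=\operatorname{tr}E=0$.

We use Lidskii's theorem [2, §III.4] in two forms. For Hermitian $X,F$ and any set $\mathcal I$ of $k$ indices,
$$\sum_{i\in \mathcal I}\big(\lambda_i(X+F)-\lambda_i(X)\big)\le\sum_{j\le k}\lambda_j(F),\qquad \sum_i|\lambda_i(X+F)-\lambda_i(X)|\le\|F\|_1.\tag{2.1}$$

Let $\tilde A=A+E$ have eigenvalues $\tilde\lambda_i$ and orthonormal eigenvectors $\tilde x_i$. For any function $\varphi$, the matrix $\varphi(\tilde A)-\varphi(A)$ has entries $(\varphi(\tilde\lambda_i)-\varphi(\lambda_j))e_j^*\tilde x_i$ with respect to the two eigenbases. Hence
$$\|\varphi(\tilde A)-\varphi(A)\|_F^2=\sum_{i,j}|\varphi(\tilde\lambda_i)-\varphi(\lambda_j)|^2\,|e_j^*\tilde x_i|^2.\tag{2.2}$$
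We apply this to step functions and to exponentials, using $\int_0^\infty|e^{\mathrm itx}-1|^2t^{-2}dt=\pi|x|$. This gives three expressions for the integral in (1.3):
$$W:=\int_{\mathbb R}\|P_\mu(\tilde A)-P_\mu(A)\|_F^2\,d\mu=\sum_{i,j}|\tilde\lambda_i-\lambda_j|\,|e_j^*\tilde x_i|^2=\frac1\pi\int_0^\infty\frac{\|e^{\mathrm it\tilde A}-e^{\mathrm itA}\|_F^2}{t^2}\,dt.\tag{2.3}$$
Thus $W$ weighs each component of each perturbed eigenvector by the distance it has travelled in the spectrum. For simple eigenvalues, the expansion $\tilde x_i\approx e_i-B(:,i)$ of [8] shows that the leading term of $W$ lies between $q$ and $2q$.

**Example 2.1.** Let $A=\operatorname{diag}(\eta I_m,0_m)$, and let every entry of the two off-diagonal blocks of $E$ equal $r$. Then $\Delta_1=f(\eta,mr)\sim m^2r^2/\eta$ as $r\to0$, whereas $\sum_j|B_{1j}||E_{1j}|=mr^2/\eta$. So (1.2) has no row-by-row version with a constant independent of $n$. By continuity, the same is true for simple eigenvalues.

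**Example 2.2.** Let $\lambda_i=-i/n$, so that the gap is $\eta=1/n$, and let $|E_{ij}|=\epsilon/n$ for $i\neq j$. Then $\|E\|/\eta\ge\epsilon\sqrt{n-1}$, which is large for fixed $\epsilon$. Summing the bound $\|B\|\|E\|$ over all eigenvalues gives at least $\epsilon^2\sqrt{n-1}$, and $\|E\|_F^2/\eta=\epsilon^2(n-1)$. In contrast, $q\le2\epsilon^2\log n$.

## 3. Bounds for eigenvalues and eigenvectors

### 3.1. Preliminary computations

The first lemma measures how far a path of matrices is from an isospectral flow.

**Lemma 3.1.** *For $0\le s\le t$, let $H(s)$ be Hermitian and continuously differentiable, and let $K(s)$ be skew-Hermitian and continuous. Put $R=\dot H+[H,K]$. There are a unitary $V$ and a Hermitian $F$ such that*
$$VH(0)V^*=H(t)+F,\qquad \|F\|_1\le\int_0^t\|R\|_1\,ds,\qquad\|V-I\|_F\le\int_0^t\|K\|_F\,ds.$$

*Proof.* Solve $\dot U=KU$ with $U(0)=I$. Then $U$ is unitary and $\frac{d}{ds}(U^*HU)=U^*RU$. Take $V=U(t)$ and $F=-V\big(\int_0^tU^*RU\,ds\big)V^*$. The last bound follows from $\|\dot U\|_F=\|K\|_F$. ∎

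The straight path from $A+E$ to $A$, with $K=B$, is essentially the argument of [8, Theorem 6.1]. We instead let each entry decay at the rate of its own gap:
$$(E_s)_{ij}:=e^{-s|\lambda_i-\lambda_j|}E_{ij},\qquad\varepsilon(s):=\|E_s\|_F .$$
The function $\varepsilon$ is nonincreasing and tends to zero. Integrating entry by entry,
$$\int_0^\infty\varepsilon(s)^2\,ds=\frac q2.\tag{3.1}$$

**Lemma 3.2.** *For every $t\ge0$ there are a unitary $V$ and a Hermitian $F$ such that*
$$V(A+E)V^*=A+E_t+F,\qquad\|F\|_1\le q,\qquad\|V-I\|_F\le\int_0^t\varepsilon(s)\,ds .$$

*Proof.* Let $H(s)=A+E_s$ and $K(s)_{ij}=\operatorname{sign}(\lambda_i-\lambda_j)(E_s)_{ij}$. Then $K$ is skew-Hermitian, $\|K\|_F=\varepsilon(s)$, and $[A,K]=-\dot E_s$. Therefore $R=[E_s,K]$, and
$$\|R\|_1\le2\|E_s\|_F\|K\|_F=2\varepsilon(s)^2.$$
The claim follows from Lemma 3.1 and (3.1). ∎

### 3.2. Non-asymptotic bounds on perturbed eigenvalues

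**Theorem 3.3 (Total displacement).** *Let $A$ be Hermitian and let $E$ be a Hermitian tangent perturbation of any size. Then*
$$\sum_{i=1}^n|\lambda_i(A+E)-\lambda_i(A)|\le q .$$
*For every $A$ that is not a multiple of the identity, the constant $1$ is optimal.*

*Proof.* By Lemma 3.2 and (2.1), the sum is at most $q+\|E_t\|_1$. Let $t\to\infty$.

For optimality, choose $i<j$ with $\lambda_i>\lambda_j$, and let $E_{ij}=E_{ji}=r$ be the only nonzero entries. Then $\lambda_i$ rises and $\lambda_j$ falls by $f(\lambda_i-\lambda_j,r)$. The sum of the $i$ largest eigenvalues therefore grows by at least this amount. Since the shifts sum to zero,
$$\sum_k|\Delta_k|\ge2f(\lambda_i-\lambda_j,r).\tag{3.2}$$
The ratio of the right-hand side to $q$ tends to $1$ as $r\to0$. ∎

### 3.3. Further improvements for individual eigenvalues

Example 2.1 shows that the scalars (1.1) cannot bound individual eigenvalues. They are, however, the diagonal entries of a matrix that can. Define Hermitian matrices $G_\pm$ by
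$$(G_+)_{ab}=\sum_{k>b}B_{ak}E_{kb}\quad(a\le b),\qquad (G_-)_{ab}=-\sum_{k<b}B_{ak}E_{kb}\quad(a\ge b).$$
Both have trace $q/2$, and the $i$-th diagonal entry of $G_+-G_-$ is $B(i,:)E(:,i)$.

**Theorem 3.4.** *Under the hypotheses of Theorem 3.3, $G_+$ and $G_-$ are positive semidefinite, and*
$$\lambda_i(A+E-G_+)\le\lambda_i(A)\le\lambda_i(A+E+G_-)\qquad\text{for all }i.$$
*Consequently, for every set $\mathcal I$ of $k$ indices,*
$$-\sum_{j\le k}\lambda_j(G_-)\le\sum_{i\in \mathcal I}\Delta_i\le\sum_{j\le k}\lambda_j(G_+).$$

*Proof.* Put $\ell_k(\mu)=\sum_{a:\,\lambda_k<\lambda_a\le\mu}E_{ak}e_a$. Comparing entries gives
$$G_+=\sum_k\int_{\lambda_k}^\infty\frac{\ell_k(\mu)\ell_k(\mu)^*}{(\mu-\lambda_k)^2}\,d\mu\succeq0 .$$
Let $x\in\operatorname{span}(e_i,\dots,e_n)$ and $y_k=\sum_{a:\,\lambda_a>\lambda_k}\bar x_aE_{ak}$. Then $y_k=0$ unless $\lambda_k<\lambda_i$, and $y_k=x^*\ell_k(\mu)$ for all $\mu\ge\lambda_i$. Hence
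$$x^*(A+E-\lambda_iI)x=\sum_{k:\,\lambda_k<\lambda_i}\Big(2\operatorname{Re}(y_kx_k)-(\lambda_i-\lambda_k)|x_k|^2\Big)\le\sum_{k:\,\lambda_k<\lambda_i}\frac{|y_k|^2}{\lambda_i-\lambda_k}\le x^*G_+x .$$
The last step keeps only the range $\mu\ge\lambda_i$ in the integrals.

The Courant–Fischer theorem now gives $\lambda_i(A+E-G_+)\le\lambda_i$. Thus $\Delta_i\le\lambda_i(A+E)-\lambda_i(A+E-G_+)$, and (2.1) gives the upper bound for sums. For $G_-$, apply the same argument to $(-A,-E)$ with the order of the indices reversed. ∎

In particular, $-\|G_-\|\le\Delta_i\le\|G_+\|$. In Example 2.1 we have $\|G_+\|=m^2r^2/\eta$, which is the correct leading term. Taking for $\mathcal I$ the indices with $\Delta_i>0$ gives a second proof of Theorem 3.3.

### 3.4. Non-asymptotic bounds on perturbed eigenvectors

Recall $\gamma$ from (1.3), and note that $2/\pi\le\gamma\le1$. The next lemma rests on a classical inequality for the eigenangles of products of unitary matrices [12]. We include a direct proof.

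**Lemma 3.5.** *For Hermitian $X,F\in\mathbb C^{n\times n}$ and $t\ge0$,*
$$\|e^{\mathrm it(X+F)}-e^{\mathrm itX}\|_F^2\le\min\{t^2\|F\|_1^2,\ 2\gamma t\|F\|_1,\ 4n\}.$$

*Proof.* Let $U(t)=e^{\mathrm it(X+F)}e^{-\mathrm itX}$ have eigenvalues $e^{\mathrm i\theta_j}$ with $|\theta_j|\le\pi$. The left-hand side equals $\sum_j4\sin^2(\theta_j/2)$. Each term is at most $\min\{\theta_j^2,2\gamma|\theta_j|,4\}$, so it suffices to show that $\sum_j|\theta_j|\le t\|F\|_1$.

For a trigonometric polynomial $h(\theta)=\sum_kc_ke^{\mathrm ik\theta}$ we have $\sum_jh(\theta_j)=\sum_kc_k\operatorname{tr}U^k$. The derivative of this expression is $\operatorname{tr}\big((\sum_kkc_kU^k)U^*\dot U\big)$. Its modulus is at most $\max|h'|\,\|\dot U\|_1=\max|h'|\,\|F\|_1$. Hence
$$\Big|\sum_j\big(h(\theta_j)-h(0)\big)\Big|\le t\|F\|_1\max|h'| .$$
Apply this to the Fejér means of $|\theta|$ on $[-\pi,\pi]$, which converge uniformly and satisfy $|h'|\le1$. ∎

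**Theorem 3.6 (Eigenvectors).** *Under the hypotheses of Theorem 3.3,*
$$W\le\frac2\pi\Big(3+\sqrt{\gamma(3+\log n)}\Big)^2q .\tag{3.3}$$
*Moreover, for every $\delta>0$ we have the dimension-free bound*
$$\sum_{|\tilde\lambda_i-\lambda_j|\ge\delta}|e_j^*\tilde x_i|^2\le\frac{13\,q}{\delta}.\tag{3.4}$$

*Proof.* Assume $q>0$, since otherwise $E=0$. Put
$$\bar\varepsilon(t)=\frac1t\int_0^t\varepsilon(s)\,ds,\qquad w(t)=\min\{q^2t^2,\,2\gamma qt,\,4n\}.$$
To estimate the exponentials at time $t$, we stop the flow at the same time $t$. With $V,F$ from Lemma 3.2,
$$e^{\mathrm it\tilde A}-e^{\mathrm itA}=\big(e^{\mathrm it\tilde A}-Ve^{\mathrm it\tilde A}V^*\big)+\big(e^{\mathrm it(A+E_t+F)}-e^{\mathrm it(A+E_t)}\big)+\big(e^{\mathrm it(A+E_t)}-e^{\mathrm itA}\big).$$
In the Frobenius norm, the first term is at most $2\|V-I\|_F\le2t\bar\varepsilon(t)$. The second is at most $\sqrt{w(t)}$ by Lemma 3.5. The third is at most $t\varepsilon(t)\le t\bar\varepsilon(t)$. Therefore
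$$\|e^{\mathrm it\tilde A}-e^{\mathrm itA}\|_F\le3t\bar\varepsilon(t)+\sqrt{w(t)}.\tag{3.5}$$

*Integrated bound.* Hardy's inequality $\int_0^\infty\bar\varepsilon^2\le4\int_0^\infty\varepsilon^2$ and (3.1) give $\int_0^\infty\bar\varepsilon^2\le2q$. Splitting the range at $t=2\gamma/q$ and $t=2n/(\gamma q)$ gives
$$\int_0^\infty\frac{w(t)}{t^2}\,dt=2\gamma q\Big(2+\log\frac n{\gamma^2}\Big)\le2\gamma q(3+\log n).$$
By (2.3), (3.5) and the triangle inequality in $L^2(dt/t^2)$,
$$\sqrt{\pi W}\le3\sqrt{2q}+\sqrt{2\gamma q(3+\log n)},$$
which is (3.3).

*Dimension-free bound.* By Cauchy–Schwarz and (3.1), $t\bar\varepsilon(t)\le\sqrt{qt/2}$. Also $w(t)\le2qt$. So (3.5) gives $\|e^{\mathrm it\tilde A}-e^{\mathrm itA}\|_F^2\le13qt$. Average this inequality over $0\le t\le2/\delta$ and use (2.2). For $|x|\ge\delta$, the average of $|e^{\mathrm itx}-1|^2$ equals $2-(\delta/x)\sin(2x/\delta)\ge1$, and (3.4) follows. ∎

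### 3.5. Sharpness of the logarithm

**Theorem 3.7.** *Let $n\ge4$. The supremum of $W/q$ over real symmetric $A$ of order $n$ and nonzero real symmetric tangent $E$ is at least*
$$\frac{2\gamma}{\pi}\big(\log\lfloor n/2\rfloor-2\big).$$
*Together with (3.3), this proves (1.3).*

*Proof.* Appending an uncoupled diagonal entry changes neither $W$ nor $q$, so we may take $n=2m$. We construct a rank-one update with large $W$, and then reproduce its effect by a tangent perturbation.

*A rank-one update.* The maximum defining $\gamma$ is attained in $(0,\pi)$. Choose $\xi\in(0,1)$ with $\sin^2(\pi\xi)=\gamma\pi\xi$. Let $A_0=\operatorname{diag}(1,\dots,m)$. Following Löwner's formula for prescribed eigenvalues (see [7]), define $v_j,z_j>0$ by
$$v_j^2=\xi\prod_{l\ne j}\Big(1-\frac{\xi}{j-l}\Big),\qquad z_j^2=\xi\prod_{l\ne j}\Big(1+\frac{\xi}{j-l}\Big),$$
where $1\le j,l\le m$. Partial fractions give
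$$\psi(x):=\prod_l\frac{x-l-\xi}{x-l}=1-\sum_j\frac{v_j^2}{x-j}.$$
Hence $A_0+vv^T$ has eigenvalues $i+\xi$, $1\le i\le m$, and comparing traces gives $\|v\|^2=m\xi$. Since $\psi'(i+\xi)=z_i^{-2}$, the unit eigenvectors have entries $u_i(j)=z_iv_j/(i+\xi-j)$.

Euler's product for the sine gives
$$v_j^2z_j^2\ge\xi^2\prod_{k\ge1}\Big(1-\frac{\xi^2}{k^2}\Big)^2=\frac{\sin^2(\pi\xi)}{\pi^2}=\frac{\gamma\xi}\pi .$$
By the arithmetic–geometric mean inequality, $z_i^2v_j^2+z_j^2v_i^2\ge2\gamma\xi/\pi$. Therefore
$$W_0:=\sum_{i,j}|i+\xi-j|\,u_i(j)^2\ge\frac{2\gamma\xi}\pi\sum_{i<j}\frac1{j-i+1}\ge\frac{2\gamma\xi}{\pi}\,m(\log m-2).$$

*A tangent perturbation.* Let $Z=vv^T/\|v\|$, so that $Z^2=vv^T$ and $\|Z\|_F^2=m\xi$. For $\tau>0$ put
$$A=\begin{bmatrix}A_0+\tau I&0\\0&-A_0-\tau I\end{bmatrix},\qquad E=\sqrt{2\tau}\begin{bmatrix}0&Z\\Z&0\end{bmatrix}.$$
The order of the diagonal entries is immaterial for $W$ and $q$. The perturbation is tangent, and
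$$q=2\sum_{i,j}\frac{2\tau Z_{ij}^2}{2\tau+i+j}\le2m\xi.$$
The Schur complement of the lower block of $A+E-(\tau+\mathrm i)I$ is
$$A_0-\mathrm iI+2\tau Z\big(A_0+(2\tau+\mathrm i)I\big)^{-1}Z,$$
which tends to $A_0+vv^T-\mathrm iI$ as $\tau\to\infty$. Block inversion then gives
$$\big(A+E-(\tau+\mathrm i)I\big)^{-1}\longrightarrow(A_0+vv^T-\mathrm iI)^{-1}\oplus0 .$$
The nonzero eigenvalues of the limit are simple. Hence $A+E$ has eigenvalues $\tau+i+\xi+o(1)$ whose unit eigenvectors tend to $(u_i,0)$, up to sign. These eigenpairs contribute at least $W_0-o(1)$ to the sum in (2.3).

Conjugation by $\begin{bmatrix}0&I\\-I&0\end{bmatrix}$ reverses the signs of both $A$ and $E$, so the $m$ eigenpairs near $-\tau$ contribute the same amount. Thus
$$\liminf_{\tau\to\infty}\frac Wq\ge\frac{2W_0}{2m\xi}\ge\frac{2\gamma}\pi(\log m-2).\qquad∎$$

## 4. Block-diagonal matrices and generic perturbations

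A term $|E_{ij}|^2/|\lambda_i-\lambda_j|$ is pessimistic when the entry exceeds its gap. We now show that each term can be replaced by the exact shift in the corresponding $2\times2$ problem. The argument applies to any number of blocks, and their spectra may interlace or intersect.

**Theorem 4.1 (Pairwise bound).** *Let $A=\operatorname{diag}(A_1,\dots,A_p)$ be Hermitian, and let $E=(E_{ab})$ be Hermitian, partitioned conformally, with $E_{aa}=0$. Let $\eta_{ab}\ge0$ be the distance between the spectra of $A_a$ and $A_b$. Then*
$$\sum_i|\lambda_i(A+E)-\lambda_i(A)|\le\Phi(E):=\sum_{a\ne b}\sum_jf\big(\eta_{ab},\sigma_j(E_{ab})\big),$$
*where $\sigma_j$ denotes the $j$-th singular value.*

*Proof.* Both sides are continuous in $A$. After shifting the blocks by small multiples of the identity, we may assume that all $\eta_{ab}>0$. We construct a path along which $\Phi$ decreases at least as fast as the residual in Lemma 3.1 accumulates.

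*The vector field.* For any Hermitian block off-diagonal $E$ and $a\ne b$, define
$$S_{ab}=(\eta_{ab}^2I+4E_{ab}E_{ab}^*)^{1/2},\qquad Y_{ab}=S_{ab}^{-1}E_{ab},\qquad C_{ab}=2E_{ab}Y_{ab}^* .$$
An SVD of $E_{ab}$ shows that $Y_{ab}^*=Y_{ba}$, $C_{ab}\succeq0$, $C_{ba}=2Y_{ab}^*E_{ab}$, and
$$\eta_{ab}^2\|Y_{ab}\|_F^2+\|C_{ab}\|_F^2=\sum_j\frac{\eta_{ab}^2\sigma_j^2+4\sigma_j^4}{\eta_{ab}^2+4\sigma_j^2}=\|E_{ab}\|_F^2.\tag{4.1}$$
Let $K$ be the block off-diagonal matrix that solves
$$A_aK_{ab}-K_{ab}A_b=\eta_{ab}^2Y_{ab}.$$
By uniqueness, $K$ is skew-Hermitian. Diagonalizing $A_a$ and $A_b$ shows that $\|K_{ab}\|_F\le\eta_{ab}\|Y_{ab}\|_F$. Finally, let
$$Z=\operatorname{diag}(Z_1,\dots,Z_p),\qquad Z_a=\Big(\sum_{b\ne a}C_{ab}^2\Big)^{1/2}.$$
The square root is operator monotone, so $Z_a\succeq C_{ab}$. Since $K$ and $Z$ occupy different blocks, (4.1) gives
$$\|K-Z\|_F^2=\|K\|_F^2+\|Z\|_F^2\le\|E\|_F^2.\tag{4.2}$$
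Consider the differential equation
$$\dot E=-[A,K]-ZE-EZ,\tag{4.3}$$
starting from the given perturbation. Its right-hand side is continuous, Hermitian and block off-diagonal. By Peano's theorem it has a local solution $E(s)$.

*Decrease of $\Phi$.* We have $\Phi=\frac12\sum_{a\ne b}\operatorname{tr}(S_{ab}-\eta_{ab}I)$, and hence $\dot\Phi=2\sum_{a\ne b}\operatorname{Re}\operatorname{tr}(Y_{ab}^*\dot E_{ab})$. Substitute
$$\dot E_{ab}=-\eta_{ab}^2Y_{ab}-Z_aE_{ab}-E_{ab}Z_b.$$
The last two terms produce the traces $\frac12\operatorname{tr}(Z_aC_{ab})$ and $\frac12\operatorname{tr}(Z_bC_{ba})$. Summing over ordered pairs,
$$-\dot\Phi=2\sum_{a\ne b}\Big(\eta_{ab}^2\|Y_{ab}\|_F^2+\operatorname{tr}(Z_aC_{ab})\Big)\ge2\|E\|_F^2,\tag{4.4}$$
by $Z_a\succeq C_{ab}\succeq0$ and (4.1).

The sublevel sets of $\Phi$ are bounded, so the solution extends to all $s\ge0$. By (4.4), $\int_0^\infty\|E(s)\|_F^2\,ds<\infty$. Hence $E(t_k)\to0$ along some sequence $t_k$.

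*The residual.* Apply Lemma 3.1 with $H(s)=A+E(s)$. By (4.3),
$$R=[E,K]-ZE-EZ=E(K-Z)+(K-Z)^*E .$$
From (4.2) and (4.4) we get $\|R\|_1\le2\|E\|_F^2\le-\dot\Phi$. Lemma 3.1 and (2.1) now bound the total displacement by $\Phi(E(0))+\|E(t_k)\|_1$. Let $k\to\infty$. ∎

For $p=2$, the trace-norm case of the Zhang–Li bound [15] is $\|E\|_1f(\eta,\|E\|)/\|E\|$. Theorem 4.1 implies it, because $f(\eta,r)/r$ is nondecreasing in $r$. At the other extreme, blocks of size one give the following.

**Corollary 4.2.** *Let $H$ be Hermitian with $H_{11}\ge\dots\ge H_{nn}$, and define $L_{ij}$ as in (1.4). Then*
$$\sum_i|\lambda_i(H)-H_{ii}|\le2\sum_{i<j}L_{ij},\qquad\max_i|\lambda_i(H)-H_{ii}|\le\sum_{i<j}L_{ij}.$$
*The first inequality is an equality if $H$ has only one nonzero entry above the diagonal. It is strict if the diagonal entries are distinct and some row has two nonzero off-diagonal entries.*

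*Proof.* The first inequality is Theorem 4.1. The second follows because the differences sum to zero. The equality statement follows from the argument for (3.2), which also applies when the two diagonal entries coincide.

If row $a$ has two nonzero off-diagonal entries, then $Z_a>C_{ab}>0$ for some $b$. So (4.4) is strict at $s=0$, and by continuity on an interval. This makes the final inequality strict. ∎

In particular, $f$ cannot be replaced by a smaller function of the gap and the entry.

The corollary also covers perturbations outside the tangent space. If $A$ is real diagonal and $E$ is any Hermitian matrix, we treat the diagonal of $E$ by (2.1) and obtain
$$\sum_i|\Delta_i|\le\sum_i|E_{ii}|+\sum_{i\ne j}f\big(|\lambda_i-\lambda_j|,|E_{ij}|\big).$$

## 5. SVD

Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\ge\dots\ge\sigma_n\ge0$. The tangent perturbations for singular values are $E=S_1\Sigma+\Sigma S_2$ with $S_1,S_2$ skew-Hermitian [8, §7]. Their diagonal is purely imaginary.

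**Corollary 5.1.** *Let $E=S+N\in\mathbb C^{n\times n}$, where $S$ is Hermitian with zero diagonal and $N$ is skew-Hermitian. Then*
$$\sum_i|\sigma_i(\Sigma+E)-\sigma_i|\le\sum_{i\ne j}f\big(|\sigma_i-\sigma_j|,|S_{ij}|\big)+\sum_{i,j}f\big(\sigma_i+\sigma_j,|N_{ij}|\big).$$

*Proof.* With $Q=\frac1{\sqrt2}\begin{bmatrix}I&I\\I&-I\end{bmatrix}$,
$$Q^*\begin{bmatrix}0&\Sigma+E\\(\Sigma+E)^*&0\end{bmatrix}Q=\begin{bmatrix}\Sigma+S&-N\\N&-\Sigma-S\end{bmatrix}.$$
This matrix has eigenvalues $\pm\sigma_i(\Sigma+E)$ and diagonal entries $\pm\sigma_i$. Apply Corollary 4.2 after sorting the diagonal, and divide by two. ∎

The two kinds of denominator, $\sigma_i-\sigma_j$ and $\sigma_i+\sigma_j$, are those of the second-order expansion in [8, §7].

## 6. Non-Hermitian matrices

The expansions of [8] do not require Hermiticity, but Theorem 3.3 does. Let $m=n-1\ge2$ and $\omega=e^{2\pi\mathrm i/m}$, and consider the normal matrix $A=\operatorname{diag}(\omega,\omega^2,\dots,\omega^m,0)$. Let the only nonzero entries of $E$ be
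$$E_{jn}=-E_{nj}=\frac{\omega^j}{\sqrt m},\qquad 1\le j\le m.$$
Then $E$ is tangent and $q=2$. However,
$$\det(zI-A-E)=(z^m-1)\Big(z+\frac1m\sum_{j=1}^m\frac{\omega^{2j}}{z-\omega^j}\Big)=(z^m-1)\Big(z+\frac z{z^m-1}\Big)=z^n .$$
Thus $A+E$ is nilpotent, and the total displacement is $n-1$ under every matching of the eigenvalues. For normal $A$ and general tangent $E$, any constant in (1.2) must therefore be at least $(n-1)/2$.

## 7. Conclusion

For Hermitian tangent perturbations of a Hermitian matrix, the absolute second-order term $q=\sum_{i,j}|B_{ij}||E_{ij}|$ gives bounds at every perturbation size. It bounds the total displacement of the eigenvalues with constant one. It bounds the integrated change of the spectral projectors with the asymptotically optimal factor $(2\gamma/\pi)\log n$. A nonlinear version of the same flow shows that the total displacement caused by the off-diagonal entries of a Hermitian matrix never exceeds the sum of the displacements that each symmetric pair of entries would cause alone.
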